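\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Price dynamics with short-lived risk-averse dealers:\\
a market without a CMMV limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Meyer and Fournier study an informed trader who repeatedly faces one risk-averse
market maker, representing the whole uninformed sector. In their reduced equilibria,
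prices converge to a process which, under an equivalent measure, is a continuous
martingale of maximal variation (CMMV). We show that this conclusion depends on the
representative agent. We keep the trading mechanism, but each round is served by a new
dealer, and two utility functions alternate. Suppose that these are exponential with
different coefficients, however close. Then, for every atomless prior with support
$[0,1]$, no sequence of Nash equilibria has such a limit, although equilibria exist and
each of them has an equivalent martingale measure. For general smooth, strictly
risk-averse utilities we find the exact frontier. Subsequences with such a limit exist
for all these priors if and only if the odd parts of the two marginal utilities are
proportional on $[-1,1]$.
\end{abstract}

\section{Introduction}

One aim of the theory of repeated market games is to derive the law of prices from the
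behaviour of an informed trader. \citet{DMS} obtained a Brownian term in this way.
\citet{DM} then proved that, between risk-neutral players, a whole family of trading
mechanisms leads to a single class of limit dynamics, the continuous martingales of
maximal variation (CMMV).

\citet{DF} carried this conclusion over to a risk-averse market. In their game a market
maker posts a price at each of $n$ rounds, and the informed player buys or sells one
unit. They consider reduced equilibria, in which the informed player ignores the quotes
and the market maker does not randomize. They prove that such equilibria exist, that the
price has an equivalent martingale measure, and that its law under this measure tends to
that of a CMMV. Their last theorem concerns the historical law, which is the one an
observer of the market would see. This law also converges, and its limit is equivalent to
the law of the CMMV.

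Their market maker stands for a large population of risk-averse individuals. Work on the
Kyle model makes similar assumptions. \citet{CD} take identical market makers who share
each order equally, and \citet{BCEL} obtain a representative dealer from a competitive
inter-dealer market. When risks are shared efficiently, agents with different exponential
utilities do behave as a single one; see \citet{W} and, for market makers, \citet{BK}.

We ask whether the CMMV limit survives when the individuals trade on their own account.
It does when they are identical. We show that an arbitrarily small difference in risk
aversion can destroy it, in all equilibria at once.

\section{The content of this paper}

We replace the market maker of \citet{DF} by $n$ dealers, each of whom quotes once. Two
types of dealer alternate. The mechanism and the informed player are unchanged. A dealer's
payoff does not depend on what happens after his round, so threats play no role.

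Here is the reason for the failure, stated informally. If the posterior law of the asset
is skewed, the two types would like to quote different prices. They cannot, because the
informed player would then buy from one type and sell to the other. Equilibrium is restored
through the order flow: one type receives more buy orders and the other more sell orders.
These biases are of order one. They cancel in the drift of the price, but they reduce its
conditional variance. The volatility is therefore smaller under the historical law than
under the martingale law.

\citet{HS} showed, for exogenously given prices, that historical and martingale laws can
have unrelated limits when contiguity fails. Their example is a binomial tree that treats
odd and even periods differently. In our game a loss of contiguity is produced by the
equilibrium conditions. We also have to prove more than a loss of contiguity, since the
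limit might still be equivalent to some other CMMV.

Let $B$ be a standard Brownian motion. For a nondecreasing $g:\R\to\R$ with $g(B_1)$
integrable, put $f_g(t,y)=\E[g(y+B_{1-t})]$.

\begin{definition}
A \emph{CMMV} is a process $(f_g(t,B_t))_{t\in[0,1]}$ with $g$ as above. A process is
\emph{of CMMV type} if its law is equivalent to the law of some CMMV.
\end{definition}

The function $g$ may have jumps or flat parts, and may be constant. Suppose that it is
bounded and not constant, and let $J_g=(g(-\infty),g(+\infty))$. For $t<1$,
$f_g(t,\cdot)$ is an increasing diffeomorphism from $\R$ onto $J_g$. We define the local
volatility $\sigma_g$ by
\[
\sigma_g(t,f_g(t,y))=\partial_y f_g(t,y).
\]
It is continuous and positive on $[0,1)\times J_g$, and $\sigma_g(t,\cdot)$ tends to $0$
at both ends of $J_g$. If the law of a continuous process $Z$ is equivalent to that of
$f_g(t,B_t)$, then $d\langle Z\rangle_t=\sigma_g^2(t,Z_t)\,dt$.

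\section{Description of the model}

The game $G_n(\mu,H_1,H_2)$ is played by player 1 and $n$ dealers. The liquidation value
$L$ is drawn with law $\mu$ and is told to player 1 only. At round $q=1,\dots,n$, player 1
chooses an order $u_q\in\{-1,+1\}$ while dealer $q$ chooses a price $p_q\in\R$. Both
choices are then made public. Dealer $q$ has type $i(q)=1$ if $q$ is odd and $i(q)=2$ if
$q$ is even. Player 1 maximizes, and dealer $q$ minimizes, respectively
\[
\E\Big[\sum_{q=1}^n u_q(L-p_q)\Big]
\qquad\text{and}\qquad
\E\big[H_{i(q)}\big(u_q(L-p_q)\big)\big].
\]
Strategies are behavioural, and prices are required to be integrable so that the payoffs
are defined. Equilibrium always means Nash equilibrium. The following assumptions are in
force in all statements.

\medskip
\textbf{A1}: $\mu$ has no atom and its support is $[0,1]$.

\textbf{A2}: $H_1$ and $H_2$ are $C^3$ on $\R$, with $H_i'>0$ and $H_i''>0$.

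\begin{remark}
The priors of \citet{DF} satisfy \textbf{A1}. Proposition \ref{prop:char} shows that only
the restriction of $H_i$ to $[-1,1]$ matters, so their global bounds on $H'$ could be
imposed without changing any result. They divide the total gain by $\sqrt n$ to keep the
risk of the market maker of order one. Each of our dealers bears a risk of order one
without any normalization.
\end{remark}

The price process is $Z^n_t=p_{\lceil nt\rceil}$, $t\in(0,1]$. Its law at equilibrium is
the \emph{historical law}. As in \citet{DF}, convergence of processes means convergence of
the finite dimensional distributions, with times in $(0,1]$ unless we say otherwise. A
\emph{sequence of equilibria} consists of one equilibrium for each $n$ in some infinite set
of integers.

We write the even and odd parts of the marginal loss as
\[
e_i(x)=\tfrac12\big(H_i'(x)+H_i'(-x)\big),\qquad
h_i(x)=\tfrac12\big(H_i'(x)-H_i'(-x)\big).
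\]
By \textbf{A2}, $|h_i|<e_i$ and $|e_i'|<h_i'$. Let $m_i(\mu)$ be the unique solution $p$ of
$\int h_i(\ell-p)\,\mu(d\ell)=0$. It is the price that a dealer of type $i$ would quote if
the order were a fair coin independent of $L$.

\section{Results and structure of the paper}

Let $\lambda_n$ be the uniform law on $\{-1,+1\}^n$. The first theorem shows that the
martingale side of the theory of \citet{DF} persists.

\begin{theorem}\label{thm:finite}
The game $G_n(\mu,H_1,H_2)$ has an equilibrium. In every equilibrium, the prices are
deterministic functions of the past orders, the law of the orders is equivalent to
$\lambda_n$, and the price is a martingale under $\lambda_n$. Every sequence of equilibria
has a subsequence along which, under $\lambda_n$, $(Z^n_t)_{t<1}$ converges to a (possibly
constant) CMMV.
\end{theorem}

Our main result concerns the historical law.

\begin{theorem}\label{thm:main}
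Assume one of the following:
\begin{itemize}
\item[(a)] $m_1(\mu)\ne m_2(\mu)$;
\item[(b)] $H_i(x)=\exp(\gamma_i x)$ on $[-1,1]$, with $\gamma_1\neq\gamma_2$.
\end{itemize}
Then there is no sequence of equilibria along which $Z^n$, under the historical law,
converges to a process of CMMV type.
\end{theorem}

Case (b) requires nothing of $\mu$ beyond \textbf{A1}. In particular $\mu$ may be uniform.
The next theorem gives the converse. It also describes the limit for a family of
counterexamples.

\begin{theorem}\label{thm:limit}
Assume that, on $[-1,1]$, either $h_1$ and $h_2$ are proportional or $e_1$ and $e_2$ are
proportional. Then every sequence of equilibria has a subsequence for which the following
holds, with some nondecreasing $g$ such that $J_g=(0,1)$.
\begin{itemize}
\item[1/] Under $\lambda_n$, $(Z^n_t)_{t<1}$ converges to $f_g(t,B_t)$.
\item[2/] Under the historical law, $(Z^n_t)_{t<1}$ converges to a continuous process $Z$
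with values in $(0,1)$. This process is a martingale under an equivalent probability, and
\[
d\langle Z\rangle_t=(1-v_t)\,\sigma_g^2(t,Z_t)\,dt\qquad\text{with } 0\le v_t<1 .
\]
\item[3/] If $m_1(\mu)\neq m_2(\mu)$, then $\E\int_0^1v_t\,dt>0$.
\item[4/] If $h_1$ and $h_2$ are proportional, then $v=0$, the historical convergence
extends to $t=1$, and the law of $Z$ is equivalent to that of $f_g(t,B_t)$. When
$H_1(x)=H_2(x)=\exp(\gamma x)$, the density is proportional to
$\exp(-\gamma^2\langle Z\rangle_1/2)$.
\end{itemize}
\end{theorem}

For instance, take $H_1(x)=e^x$ and $H_2(x)=e^x+\eta x^2$ on $[-1,1]$, with $\eta>0$ small.
Then $e_1=e_2$, and claim 3/ applies whenever $\E[\sinh(L-\E L)]\neq0$.

\begin{corollary}\label{cor:frontier}
If $h_1$ and $h_2$ are proportional on $[-1,1]$, then for every $\mu$ satisfying
\textbf{A1}, every sequence of equilibria has a subsequence whose historical prices
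converge to a process of CMMV type. If they are not, there is a prior with a smooth
positive density on $[0,1]$ for which no sequence of equilibria has such a limit.
\end{corollary}

Sections \ref{sec:char} and \ref{sec:exist} treat a fixed $n$. The equilibria are not
explicit, and we do not assume that they are unique or Markovian. Section \ref{sec:est}
therefore gives estimates that hold for all of them, and section \ref{sec:lim} passes to
the limit. Theorem \ref{thm:main} is proved in section \ref{sec:main}. Theorem
\ref{thm:limit} and the corollary are proved in section \ref{sec:conv}, using two lemmas
from the annexes.

\section{Characterisation of equilibrium}\label{sec:char}

Let $s_q=u_1+\dots+u_q$ and $\cF_q=\sigma(u_1,\dots,u_q)$, and write $\E_q$ for the
conditional expectation given $\cF_q$. For $0\le q\le n-1$ put
\[
P_q=p_{q+1},\qquad b_q=\E_q[u_{q+1}].
\]
Congruences are modulo $2$. A \emph{schedule} is a nondecreasing map $g_n$ from the integers
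$s\equiv n-1$ to $[0,1]$, equal to $0$ below $-n$ and to $1$ above $n$. Let $\Sigma_k$ be a
sum of $k$ independent fair signs. To a schedule we associate
\[
F_q(s)=\E[g_n(s+\Sigma_{n-1-q})]\quad(s\equiv q),\qquad
I_s=[g_n(s-1),g_n(s+1)]\quad(s\equiv n).
\]
We extend $F_q$ to $\R$ by giving it the value $F_q(s)$ on $[s-1,s+1)$. This also extends
$g_n=F_{n-1}$.

The derivation of \textbf{(C1)} and \textbf{(C2)} below follows section 6 of \citet{DF}.
The change of model appears in \textbf{(C3)}.

\begin{proposition}\label{prop:char}
A law of $(L,u_1,p_1,\dots,u_n,p_n)$ with $L\sim\mu$ is the outcome of an equilibrium if
and only if, for some schedule and all $0\le q\le n-1$:

\textbf{(C1)} $P_q=F_q(s_q)$;

\textbf{(C2)} $L\in I_{s_n}$;

\textbf{(C3)} all sequences of orders have positive probability and, for $i=i(q+1)$,
\[
\E_q\big[u_{q+1}\,e_i(L-P_q)+h_i(L-P_q)\big]=0 .
\]
\end{proposition}

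\begin{proof}
Consider an equilibrium. Suppose that $p_1,\dots,p_q$ are almost surely functions of the
preceding orders, and that every value of $(u_1,\dots,u_q)$ has positive probability. Given
$\cF_q$, the price $p_{q+1}$ is independent of $(L,u_{q+1})$. It must then almost surely
minimize the strictly convex function $p\mapsto\E_q[H_i(u_{q+1}(L-p))]$, so it is
deterministic. If $u_{q+1}$ were deterministic too, this function would be strictly monotone
and would have no minimizer. This completes the induction. Since
$uH_i'(ux)=ue_i(x)+h_i(x)$ for $u=\pm1$, the first order condition is \textbf{(C3)}.

The payment $X=\sum_q u_qp_q$ is now a function of the orders, and player 1 almost surely
picks a sequence that maximizes $Ls_n-X$. Every sequence is thus optimal for some value in
$[0,1]$. Two sequences with the same sum therefore have the same cost, that is,
$X=\Psi(s_n)$. For $|s|\le n-1$ put
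\begin{equation}\label{eq:psi}
g_n(s)=\tfrac12\big(\Psi(s+1)-\Psi(s-1)\big),
\end{equation}
and extend $g_n$ by $0$ and $1$. If $s$ is optimal for $\ell\in[0,1]$, then
$g_n(s-1)\le\ell\le g_n(s+1)$. Hence $g_n$ is a schedule and \textbf{(C2)} holds. By
(\ref{eq:psi}), the martingale $\E_{\lambda_n}[\Psi(s_n)\mid\cF_q]$ has increments
$u_{q+1}F_q(s_q)$. The increments of $\E_{\lambda_n}[X\mid\cF_q]$ are $u_{q+1}P_q$. This
gives \textbf{(C1)}.

Conversely, let the dealers quote according to \textbf{(C1)}. Let player 1 ignore the
quotes and draw his orders from their conditional law given $L$. By the same martingale
identity, $X=\Psi(s_n)$ for a solution $\Psi$ of (\ref{eq:psi}). This function is convex, so
player 1 is optimal by \textbf{(C2)}. The dealers are optimal by \textbf{(C3)} and
convexity.
\end{proof}

Let $\pi_q$ be the law of $L$ given $\cF_q$, and let $\pi_q^\pm$ be the value of $\pi_{q+1}$
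when $u_{q+1}=\pm1$. With $\alpha=\PP(u_{q+1}=1\mid\cF_q)$, the equation in \textbf{(C3)}
reads
\begin{equation}\label{eq:foc}
\alpha\int H_i'(\ell-P_q)\,\pi_q^+(d\ell)=(1-\alpha)\int H_i'(P_q-\ell)\,\pi_q^-(d\ell).
\end{equation}
Prices lie in $[0,1]$, and so
\begin{equation}\label{eq:eps}
\varepsilon\le\alpha\le1-\varepsilon,\qquad\text{where }\
\varepsilon=\min_i\frac{H_i'(-1)}{H_i'(-1)+H_i'(1)}\in(0,\tfrac12).
\end{equation}

\section{Existence of equilibrium}\label{sec:exist}

\begin{proposition}\label{prop:exist}
Conditions \textbf{(C1)}--\textbf{(C3)} have a solution with $L\sim\mu$.
\end{proposition}

\begin{proof}
Let $\Delta$ be the set of laws $\nu$ on $\{-n,-n+2,\dots,n\}$ whose weights are all at
least $\varepsilon^n$. It is nonempty, compact and convex. Given $\nu\in\Delta$, cut $[0,1]$
into consecutive intervals $I_s$ with $\mu(I_s)=\nu(s)$. The cut points define a schedule.
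By \textbf{A1}, they and the laws $\pi_{n,s}=\mu(\cdot\mid I_s)$ depend continuously on
$\nu$.

Proceed backward in $q$. Let $\alpha_{q,s}$ solve (\ref{eq:foc}) with $i=i(q+1)$,
$P_q=F_q(s)$ and $\pi_q^\pm=\pi_{q+1,s\pm1}$, and put
\[
\pi_{q,s}=\alpha_{q,s}\,\pi_{q+1,s+1}+(1-\alpha_{q,s})\,\pi_{q+1,s-1}.
\]
Let $T(\nu)$ be the law of $s_n$ for the chain that starts at $0$ and moves up from $(q,s)$
with probability $\alpha_{q,s}$. The map $T$ is continuous, and $T(\Delta)\subset\Delta$ by
(\ref{eq:eps}). Brouwer's theorem gives a fixed point. Run the corresponding chain, and then
draw $L$ with law $\pi_{n,s_n}$. Then $L\sim\mu$ and $\pi_q=\pi_{q,s_q}$, so the three
conditions hold.
\end{proof}

\section{Estimates valid in every equilibrium}\label{sec:est}

From now on $C$ and $\kappa$ are positive constants that may change from line to line. Like
the constants in $O(\cdot)$, they depend neither on $n$ nor on the equilibrium. When an
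estimate is stated for $q\le\theta n$ with $\theta<1$, they may depend on $\theta$, and $n$
is taken large.

\subsection{The price rule}

For $q\le n-2$ and $s\equiv q$, put $c_q(s)=\frac12(F_{q+1}(s+1)-F_{q+1}(s-1))$. We write
$c_q$ for $c_q(s_q)$. Then $F_{q+1}(s\pm1)=F_q(s)\pm c_q(s)$, and
\begin{equation}\label{eq:step}
P_{q+1}=P_q+c_qu_{q+1}.
\end{equation}
Let $(y_n)$ be any real numbers. By Helly's theorem, along a subsequence,
$g_n(y_n+\sqrt n\,y)$ converges to a nondecreasing function $g(y)$ at the continuity points
of $g$. We call $g$ a \emph{profile} centred at $(y_n)$.

\begin{lemma}\label{lem:heat}
1/ We have $\sum_sc_q(s)=\frac12$ and
\[
0\le c_q(s)\le\frac{C}{\sqrt{n-q}},\qquad |c_{q+1}(s\pm1)-c_q(s)|\le\frac{C}{n-q}.
\]
2/ Let $g$ be a profile centred at $(y_n)$. If $q/n\to t<1$ and $(s-y_n)/\sqrt n\to y$, then
$F_q(s)\to f_g(t,y)$ and $\sqrt n\,c_q(s)\to\partial_yf_g(t,y)$.
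\end{lemma}

\begin{proof}
We have $c_q(s)=\frac12\sum_x|I_x|\,\PP(\Sigma_{n-2-q}=x-s)$, and the lengths $|I_x|$ add up
to $1$. The weights of $\Sigma_k$ are $O((k+1)^{-1/2})$, and consecutive weights differ by
$O((k+1)^{-1})$. Since $c_q(s)$ is the average of $c_{q+1}(s\pm1)$, claim 1/ follows.

The first limit in 2/ is the central limit theorem. For the second, the measures with mass
$|I_x|$ at $(x-y_n)/\sqrt n$ converge vaguely to $dg$. By the local limit theorem,
$\sqrt n\,c_q(s)$ then tends to the integral of the $\mathcal N(y,1-t)$ density against
$dg$. This integral is $\partial_yf_g(t,y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The claims for fixed $n$ follow from Propositions \ref{prop:char} and \ref{prop:exist} and
from (\ref{eq:step}). For the last claim, take a profile centred at $0$, and apply Lemma
\ref{lem:heat} and the central limit theorem.
\end{proof}

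\subsection{The drift of the price}

For laws on $[0,1]$, let $W(\pi,\pi')=\int_0^1|\pi([0,\ell])-\pi'([0,\ell])|\,d\ell$. The
integrals of a $1$-Lipschitz function against $\pi$ and $\pi'$ differ by at most
$W(\pi,\pi')$. Put $w_q=\max_\pm W(\pi_q^\pm,\pi_q)$. For each $\ell$, $\pi_q([0,\ell])$ is a
martingale with values in $[0,1]$. Hence $\E\sum_qW(\pi_{q+1},\pi_q)^2\le1$, and
(\ref{eq:eps}) gives
\begin{equation}\label{eq:w}
\E\sum_{q=0}^{n-1}w_q^2\le C .
\end{equation}

For a function $\xi$ on $[-1,1]$, write $[\xi]_q=\E_q[\xi(L-P_q)]$. If $\xi$ is Lipschitz,
then
\begin{equation}\label{eq:lip}
[\xi]_{q+1}=[\xi]_q+O(w_q+c_q),\qquad
\E_q[u_{q+1}\xi(L-P_q)]=b_q[\xi]_q+O(w_q).
\end{equation}
Condition \textbf{(C3)} thus gives
\begin{equation}\label{eq:b}
b_q=-\frac{[h_i]_q}{[e_i]_q}+O(w_q),\qquad i=i(q+1).
\end{equation}
Two consecutive rounds involve both types. Therefore, for $q\le n-2$,
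\begin{equation}\label{eq:bb}
b_q+b_{q+1}=D_q+O(w_q+w_{q+1}+c_q),\qquad
D_q:=-\frac{[h_1]_q}{[e_1]_q}-\frac{[h_2]_q}{[e_2]_q}.
\end{equation}

The drift $c_qb_q$ of a single round may be of order $n^{-1/2}$. The next lemma shows that
its average over two rounds is summable. Put
\[
a_q=\tfrac12(c_qb_q+c_{q+1}b_{q+1}),\qquad r_q=w_q+w_{q+1}+n^{-1/2}.
\]
By (\ref{eq:w}), $\E\sum_qr_q^2\le C$.

\begin{lemma}\label{lem:drift}
Let $\theta<1$ and let $\xi$ be $C^2$. For $q\le\theta n$,
\begin{align}
2a_q&=c_qD_q+O(r_q/\sqrt n),\label{eq:a}\\
\E_q\big[[\xi]_{q+2}\big]&=[\xi]_q-[\xi']_q\,c_qD_q+O(\E_q[r_q]/\sqrt n).\label{eq:xi}
\end{align}
Moreover $\E\sum_{q\le\theta n}|a_q|\le C$.
\end{lemma}

\begin{proof}
In this range $c_q=O(n^{-1/2})$ and $c_{q+1}-c_q=O(1/n)$. So (\ref{eq:a}) follows from
(\ref{eq:bb}).

Let $\delta=P_{q+2}-P_q$. It is $\cF_{q+2}$-measurable, it is $O(n^{-1/2})$, and
$\E_q[\delta]=2\E_q[a_q]$. By Taylor's formula, the left side of (\ref{eq:xi}) equals
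\[
[\xi]_q-\E_q[\delta\,\xi'(L-P_q)]+O(1/n).
\]
Since $\E_{q+2}[\xi'(L-P_q)]=[\xi']_q+O(r_q)$, we obtain (\ref{eq:xi}).

Now $D_q$ is a smooth function of the four quantities $[h_i]_q$, $[e_i]_q$, with
denominators bounded away from $0$. Each of them moves by $O(r_q)$ in two rounds. Expand
this function to first order and use (\ref{eq:xi}). As $r_q/\sqrt n\le r_q^2$, we get
\[
\E_q[D_{q+2}]=(1+K_qc_q)D_q+O(\E_q[r_q^2]),\qquad
K_q=\sum_{i=1}^2\frac{[h_i']_q[e_i]_q-[h_i]_q[e_i']_q}{[e_i]_q^2}.
\]
The inequalities $|h_i|<e_i$ and $|e_i'|<h_i'$ hold with a uniform margin on $[-1,1]$, so
$K_q\ge\kappa$. It follows that
\[
\E|D_{q+2}|\ge\E|D_q|+\kappa\,\E[c_q|D_q|]-C\,\E[r_q^2].
\]
Sum over $q\le\theta n$. Since $D_q$ is bounded, $\E\sum_{q\le\theta n}c_q|D_q|\le C$. We
conclude with (\ref{eq:a}).
\end{proof}

\subsection{The last round}

The last price can stay away from $L$ only if the schedule has an isolated value.

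\begin{lemma}\label{lem:last}
Suppose that $P_{n-1}$ converges in law to $Z_1$ and that $L-P_{n-1}$ does not tend to $0$
in probability. Then there are $z$ with $0<\PP(Z_1=z)<1$, a number $\eta>0$, and a
subsequence along which exactly one integer $s\equiv n-1$ satisfies $|g_n(s)-z|<\eta$.
\end{lemma}

\begin{proof}
Both $L$ and $P_{n-1}=g_n(s_{n-1})$ belong to $I_{s_n}$. So, along a subsequence,
$\PP(|I_{s_n}|\ge\delta)\ge\delta$ for some $\delta>0$. At most $1/\delta$ of the intervals
have length at least $\delta$. Hence some $x_n$ satisfies $\PP(s_{n-1}=x_n)\ge\delta^2/2$.
By (\ref{eq:eps}) and \textbf{(C2)},
\[
\mu(I_{x_n\pm1})\ge\PP(s_n=x_n\pm1)\ge\varepsilon\delta^2/2 .
\]
Since $\mu$ has no atom, both intervals have length at least $2\eta$, with $\eta>0$
independent of $n$.

Extract a subsequence along which $g_n(x_n)\to z$. For large $n$, $x_n$ is the only point
of the lattice with $|g_n-z|<\eta$. The portmanteau theorem and (\ref{eq:eps}) give
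\[
\delta^2/2\le\PP(Z_1=z)\le\liminf\PP(s_{n-1}=x_n)\le1-\varepsilon.\qedhere
\]
\end{proof}

\section{Limit points of the price process}\label{sec:lim}

Fix a sequence of equilibria, and let $q(t)=\lceil nt\rceil-1$, so that $Z^n_t=P_{q(t)}$.
The martingale $M_q=\sum_{j<q}c_j(u_{j+1}-b_j)$ has bracket $\sum_{j<q}c_j^2(1-b_j^2)$. For
$q\le\theta n$, its increments are $O(n^{-1/2})$ and
\[
P_q=P_0+M_q+\sum_{j<q}a_j+O(n^{-1/2}).
\]
With time divided by $n$ and linear interpolation, $M$ and its bracket are therefore tight
in $C[0,1)$. The processes $V^n_t=\int_0^tb_{q(r)}^2\,dr$ are tight in $C[0,1]$. Let
$A^{n,\pm}$ be the measure on $[0,1)$ with mass $\max(\pm a_j,0)$ at $(j+1)/n$. By Lemma
\ref{lem:drift}, these measures are tight for the vague topology.

We pass to a subsequence and apply Skorokhod's representation theorem. All these objects
then converge almost surely, together with $P_0$, $P_{n-1}$ and the liquidation value. We
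denote the limits by $M$, $\langle M\rangle$, $V$, $A^\pm$, $z_0$, $Z_1$ and $L$. The fourth
moments of the discrete martingales are bounded on $[0,\theta]$, so $M$ is a continuous
martingale and $\langle M\rangle$ is its quadratic variation. By (\ref{eq:eps}),
$V_t=\int_0^tv_r\,dr$ with $0\le v\le(1-2\varepsilon)^2$. For $t<1$ put
\[
Z_t=z_0+M_t+A^+([0,t])-A^-([0,t]).
\]

This process is right-continuous. Call $t\in(0,1)$ \emph{regular} if it is not an atom of
$A^++A^-$. At a regular time, $P_q\to Z_t$ whenever $q/n\to t$. Each outcome has at most
countably many irregular times, and all but countably many $t$ are almost surely regular.
Let $(\cG_t)$ be the usual augmentation of the filtration of $Z$.

\begin{lemma}\label{lem:lim}
Suppose that $Z$ is continuous on $[0,1)$.
\begin{itemize}
\item[1/] Let $g$ be a nonconstant profile along the chosen subsequence. Almost surely, for
almost every $t$ such that $Z_t\in J_g$,
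\[
\frac{d\langle Z\rangle_t}{dt}=(1-v_t)\,\sigma_g^2(t,Z_t).
\]
\item[2/] For almost every $t$, $\E[v_t]\le C\,\E[(L-Z_t)^2]$.
\item[3/] Let $\xi$ be continuous. If $\frac1n\sum_{q\equiv j}\E|[\xi]_q|\to0$ for $j=0$ or
for $j=1$, then $\E[\xi(L-Z_t)\mid\cG_t]=0$ for all $t\in[0,1)$.
\item[4/] If $v=0$, then $\E[h_i(L-Z_t)\mid\cG_t]=0$ for $i=1,2$ and all $t\in[0,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
1/ The process $Z-M$ is continuous and locally of finite variation, so
$\langle Z\rangle=\langle M\rangle$. On compact subsets of $[0,1)$, the derivative of
$\langle M\rangle$ is the weak limit of the bounded functions $nc_{q(t)}^2(1-b_{q(t)}^2)$,
and $v_t$ is the weak limit of $b_{q(t)}^2$. Let $t$ be regular, with $Z_t=f_g(t,y)$. The
monotonicity of $F_q$ and Lemma \ref{lem:heat} force $(s_{q(t)}-y_n)/\sqrt n\to y$. Hence
$\sqrt n\,c_{q(t)}\to\sigma_g(t,Z_t)$. On $\{t:Z_t\in J_g\}$ one factor thus converges
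boundedly almost everywhere and the other weakly, which proves the claim.

2/ Since $|h_i(x)|\le C|x|$, (\ref{eq:b}) gives
$\E[b_q^2]\le C\,\E[(L-P_q)^2]+C\,\E[w_q^2]$. Sum over $nt\le q<nt'$, divide by $n$, and pass
to the limit using (\ref{eq:w}).

3/ Let $0<t<t'<1$. Let $\chi$ be a bounded continuous function of the values of $Z$ at
finitely many almost surely regular times smaller than $t$. Let $\chi_n$ be the same
function of $Z^n$. It is $\cF_q$-measurable for $q\ge nt$, so
\[
\int_t^{t'}\E[\chi\,\xi(L-Z_r)]\,dr
=\lim_n\frac2n\sum_{q\equiv j,\ nt\le q<nt'}\E\big[\chi_n[\xi]_q\big]=0 .
\]
By continuity of $Z$, the claim holds for the natural filtration at every $t\in(0,1)$.
Right limits in $t$ extend it to $\cG_t$ and to $t=0$.

4/ If $v=0$, then $\frac1n\sum_q\E[b_q^2]\to0$. By (\ref{eq:b}) and (\ref{eq:w}), claim 3/
applies to $h_1$ with $j=0$ and to $h_2$ with $j=1$.
\end{proof}

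\section{Non-convergence of the price process to a CMMV}\label{sec:main}

We first show that a limit of CMMV type must suit both types of dealer at every time.

\begin{proposition}\label{prop:rigid}
Suppose that, along a sequence of equilibria, $Z^n$ converges under the historical law to a
process $Z$ of CMMV type, taken continuous on $[0,1]$. Then $Z_1\sim\mu$ and
\begin{equation}\label{eq:both}
\E[h_i(Z_1-Z_t)\mid\cG_t]=0\qquad\text{for } i=1,2 \text{ and } t\in[0,1).
\end{equation}
\end{proposition}

\begin{proof}
Apply the construction of section \ref{sec:lim}. The resulting process is right-continuous.
It has the finite dimensional laws of the assumed limit on a dense set of times that
contains $1$. It is therefore continuous on $[0,1]$ and has the same law, and we call it
$Z$. This law is equivalent to that of $f_{\tilde g}(t,B_t)$ for some $\tilde g$ with values
in $[0,1]$.

The function $\tilde g$ is not constant. Otherwise $Z_1$ would be constant, Lemma
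\ref{lem:last} would give $L=Z_1$, and this would contradict \textbf{A1}. Thus
\begin{equation}\label{eq:tilde}
d\langle Z\rangle_t=\sigma_{\tilde g}^2(t,Z_t)\,dt ,
\end{equation}
and for $0<t<1$ the variable $Z_t$ lies in $J_{\tilde g}$ and has full support there.

\medskip
\emph{Step 1: one profile governs the whole path.} We do not know that $s_q/\sqrt n$ is
tight, so the centres have to be chosen. Fix one outcome for which (\ref{eq:tilde}) and the
convergences of section \ref{sec:lim} hold. Since $\langle Z\rangle$ increases on
$[\frac14,\frac12]$, bounded convergence gives a regular time $t$ in this interval with
$\limsup\sqrt n\,c_{q(t)}>0$. Keep a subsequence that realizes this upper limit. Let $y_n$ be
the value of $s_{q(t)}$ for the fixed outcome, and extract a profile $g$ centred at these
numbers. By Lemma \ref{lem:heat}, $\partial_yf_g(t,0)>0$, and $f_g(t,0)$ is the value of
$Z_t$ for that outcome. So $g$ is not constant and $J_g\cap J_{\tilde g}\neq\emptyset$.

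Compare (\ref{eq:tilde}) with claim 1/ of Lemma \ref{lem:lim}. By Fubini's theorem, full
support and continuity,
\begin{equation}\label{eq:comp}
\kappa\,\sigma_g\le\sigma_{\tilde g}\le\sigma_g\qquad\text{on }(0,1)\times(J_g\cap J_{\tilde g}).
\end{equation}
Each of the two functions is positive inside its interval and tends to $0$ at the ends.
Hence $J_g=J_{\tilde g}$. For almost every $t$ we then have, almost surely,
\begin{equation}\label{eq:ratio}
1-v_t=(\sigma_{\tilde g}/\sigma_g)^2(t,Z_t).
\end{equation}

\emph{Step 2: the last price is $L$.} For $0<t<1$, define $\phi_t:\R\to\R$ by
$f_{\tilde g}(t,x)=f_g(t,\phi_t(x))$. By (\ref{eq:comp}),
\[
\phi_t'(x)=(\sigma_{\tilde g}/\sigma_g)(t,f_{\tilde g}(t,x))\in[\kappa,1].
\]
The numbers $\phi_t(0)$ stay bounded as $t\to1$. Indeed, if $\phi_{t_k}(0)\to\pm\infty$, then
$f_{\tilde g}(t_k,x)\to g(\pm\infty)$ for all $x$, and $\tilde g$ would be constant. Every
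sequence $t_k\to1$ thus has a subsequence along which $\phi_{t_k}$ converges locally
uniformly to an increasing bi-Lipschitz map $\phi$. Passing to the limit at continuity
points,
\begin{equation}\label{eq:gg}
\tilde g=g\circ\phi\quad\text{almost everywhere}.
\end{equation}

Let $z$ be an atom of $Z_1$. Then $\tilde g$ equals $z$ on an interval, and by (\ref{eq:gg})
so does $g$. For every $\eta>0$, the number of integers $s\equiv n-1$ with $|g_n(s)-z|<\eta$
therefore tends to infinity. Lemma \ref{lem:last} now gives $L=Z_1$.

\medskip
\emph{Step 3: the biases vanish.} We have $Z_t\to L$ as $t\to1$. By claim 2/ of Lemma
\ref{lem:lim} and by (\ref{eq:ratio}), there are times $t_k\to1$ such that
$(\sigma_{\tilde g}/\sigma_g)(t_k,Z_{t_k})\to1$ in probability. Convergence in probability is
preserved by an equivalent change of measure, so $\phi_{t_k}'(B_{t_k})\to1$ in probability.
The densities of the $B_{t_k}$ are bounded below on compact sets, uniformly for large $k$.
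Hence $\phi_{t_k}'\to1$ in $L^1_{\rm loc}$.

With this choice of $(t_k)$, the map $\phi$ in (\ref{eq:gg}) is a translation. It follows
that $\sigma_{\tilde g}=\sigma_g$ at all times. By (\ref{eq:ratio}), $v=0$. Claim 4/ of Lemma
\ref{lem:lim} gives (\ref{eq:both}).
\end{proof}

For an exponential dealer, condition (\ref{eq:both}) determines the change of measure.

\begin{lemma}\label{lem:cara}
Let $Z$ be a continuous process whose law has a positive density $\rho$ with respect to the
law of a bounded nonconstant CMMV. Suppose that, for some $\gamma>0$,
\[
\E[\sinh(\gamma(Z_1-Z_t))\mid\cG_t]=0\qquad\text{for all }t<1 .
\]
Then $\rho$ is proportional to $\exp(-\gamma^2\langle Z\rangle_1/2)$.
\end{lemma}

\begin{proof}
Under $\QQ=\rho^{-1}\PP$ we have $Z_t=f_g(t,B_t)$, where $B$ is a Brownian motion that
generates $(\cG_t)$. Thus $dZ_t=\sigma_t\,dB_t$ with $\sigma_t>0$. The positive martingales
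$N^\pm_t=\E_\QQ[\rho\,e^{\pm\gamma Z_1}\mid\cG_t]$ can be represented as
\[
d\log N_t^\pm=\zeta_t^\pm\,dB_t-\tfrac12(\zeta_t^\pm)^2\,dt .
\]
By Bayes' formula, the hypothesis means that $\log N_t^+-\log N_t^-=2\gamma Z_t$. The
martingale parts give $\zeta^+-\zeta^-=2\gamma\sigma>0$, and the drifts give
$(\zeta^+)^2=(\zeta^-)^2$. Hence $\zeta^+=\gamma\sigma$, and
\[
\rho\,e^{\gamma Z_1}=N_1^+
=N_0^+\exp\big(\gamma(Z_1-Z_0)-\tfrac12\gamma^2\langle Z\rangle_1\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that there is a limit $Z$ of CMMV type, and apply Proposition \ref{prop:rigid}. The
value $Z_0$ is deterministic and $Z_1\sim\mu$. So (\ref{eq:both}) at $t=0$ gives
$m_1(\mu)=Z_0=m_2(\mu)$. This settles case (a).

In case (b), $h_i(x)=\gamma_i\sinh(\gamma_ix)$. Lemma \ref{lem:cara} applies to the same
density $\rho$ with both $\gamma_1$ and $\gamma_2$. These numbers are positive and distinct,
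so $\langle Z\rangle_1$ is almost surely constant. Under $\QQ$, $Z$ is then a continuous
martingale with deterministic initial value and deterministic total quadratic variation.
Hence $Z_1$ is Gaussian under $\QQ$. This is impossible, since $Z_1$ is bounded and not
constant.
\end{proof}

\section{Convergence in the proportional cases}\label{sec:conv}

We now work under the hypothesis of Theorem \ref{thm:limit}. Multiplying $H_2$ by a positive
constant does not change the equilibria, so we may assume that $h_1=h_2$ or $e_1=e_2$ on
$[-1,1]$. Put $h=h_1+h_2$. In both cases
\begin{equation}\label{eq:lin}
D_q=-k_q[h]_q\qquad\text{with }\kappa\le k_q\le C .
\end{equation}
Define also
\[
\Gamma_q=\sup_{y\in\R}\int_{s_q}^y(L-g_n(x))\,dx=\int_{s_q}^{s_n}(L-g_n(x))\,dx ,
\]
where the equality comes from \textbf{(C2)}. The next two lemmas are proved in the annexes.

\begin{lemma}\label{lem:energy}
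For $0\le q\le n-1$,
$\ \E[\Gamma_q]+\sum_{j=q}^{n-1}\E\big[[h]_j^2\big]\le C\sqrt{n-q}$.
\end{lemma}

\begin{lemma}\label{lem:emm}
Let $L$ be a random variable and $(Z_t)_{t<1}$ a continuous process, both with values in
$[0,1]$. If $\E[h(L-Z_t)\mid\cG_t]=0$ for all $t\in[0,1)$, then $Z$ is a martingale under an
equivalent probability.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Use the construction of section \ref{sec:lim}, and extract a profile $g$ centred at $0$.
Then $z_0=f_g(0,0)$, and claim 1/ holds as in Theorem \ref{thm:finite}.

\medskip
\emph{Step 1: $Z$ is continuous.} Take $\xi=h$ in (\ref{eq:xi}). Together with
(\ref{eq:lin}) and (\ref{eq:a}), this gives, for $q\le\theta n$,
\[
\E_q\big[\,|[h]_{q+2}|-|[h]_q|\,\big]\ge\E_q\big[\kappa|a_q|-Cr_q/\sqrt n\,\big].
\]
Let $\delta>0$, and let $T$ be a stopping time with $T+2\delta n\le\theta n$. For
$m\le2\delta n$, sum over $T\le q<T+m$ and use the Cauchy--Schwarz inequality:
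\[
\kappa\,\E\sum_{T\le q<T+m}|a_q|\le\E\big[\,|[h]_{T+m}|+|[h]_{T+m+1}|\,\big]+C\sqrt\delta .
\]
Now average over the integers $m\in[\delta n,2\delta n]$. Lemma \ref{lem:energy} with $q=0$
yields
\[
\E\sum_{T\le q<T+\delta n}|a_q|\le C(\delta\sqrt n)^{-1/2}+C\sqrt\delta .
\]

Consider the nondecreasing processes $t\mapsto(A^{n,+}+A^{n,-})([0,t])$ on a compact subset
of $[0,1)$. They are bounded in probability. Their increments over $[T_n,T_n+\delta_n]$ tend
to $0$ in probability, for all stopping times $T_n$ and all $\delta_n\to0$. By the criterion
of \citet{Al}, they are tight in the Skorokhod topology. Their jumps are $O(n^{-1/2})$, so
their limit is continuous and vanishes at $0$. Thus $Z$ is continuous on $[0,1)$, $Z_0=z_0$,
and every $t\in(0,1)$ is regular.

By Lemma \ref{lem:energy} and claim 3/ of Lemma \ref{lem:lim}, $\E[h(L-Z_t)\mid\cG_t]=0$.
Lemma \ref{lem:emm} gives an equivalent probability $\QQ$ under which $Z$ is a martingale.

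\medskip
\emph{Step 2: the range of the price.} Let
$\Gamma(x,\ell)=\sup_y\int_x^y(\ell-g(r))\,dr$. Lemma \ref{lem:energy} with $q=0$ and Fatou's
lemma give $\E[\Gamma(0,L)]<\infty$. But $\Gamma(0,\ell)=\infty$ if $\ell>g(+\infty)$ or
$\ell<g(-\infty)$. By \textbf{A1}, it follows that $J_g=(0,1)$.

Fix $t\in(0,1)$. On the event $\{Z_t=1\}$, Lemma \ref{lem:heat} forces
$s_{q(t)}/\sqrt n\to+\infty$. Since $L<1=g(+\infty)$ almost surely, this implies
$\Gamma_{q(t)}/\sqrt n\to\infty$. By Lemma \ref{lem:energy} and Fatou's lemma, the event is
negligible. The same holds for $\{Z_t=0\}$. A martingale in $[0,1]$ is absorbed at $0$ and
$1$, so almost surely $Z_t\in(0,1)$ for all $t<1$.

Claim 2/ now follows from claim 1/ of Lemma \ref{lem:lim}. If $v=0$, claim 4/ of that lemma
gives $m_1(\mu)=z_0=m_2(\mu)$. This proves claim 3/.

\medskip
\emph{Step 3: the case $h_1=h_2$.} Here $|b_q|\le C(|[h]_q|+w_q)$ by (\ref{eq:b}). Lemma
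\ref{lem:energy} and (\ref{eq:w}) then give $v=0$. Define $S_t$ by $Z_t=f_g(t,S_t)$. Then
$S_0=0$ and $d\langle S\rangle_t=dt$. As $\partial_tf_g+\frac12\partial^2_{yy}f_g=0$, It\^o's
formula gives $dZ_t=\partial_yf_g(t,S_t)\,dS_t$. So $S$ is a local martingale under $\QQ$,
and by L\'evy's theorem it is a $\QQ$-Brownian motion.

It remains to treat $t=1$. We have $s_{q(t)}/\sqrt n\to S_t$. Lemma \ref{lem:energy} and
Fatou's lemma give $\E[\Gamma(S_t,L)]\le C\sqrt{1-t}$, and hence $\Gamma(S_1,L)=0$. This
means that $g(S_1-)\le L\le g(S_1+)$. Since $S_1$ has no atom, $L=g(S_1)$. A jump of $g$
would leave a gap in the support of $\mu$, so $g$ is continuous. Its limits are $0$ and $1$,
so the monotone functions $g_n(\sqrt n\,\cdot)$ converge to it uniformly. Therefore
$\max_s|I_s|\to0$, and $Z_1=L=g(S_1)$.

Thus $Z_t=f_g(t,S_t)$ on all of $[0,1]$, which is a CMMV under $\QQ$. In the exponential
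case, the density is given by Lemma \ref{lem:cara}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:frontier}]
The first claim is part of Theorem \ref{thm:limit}. For the second, by Theorem
\ref{thm:main}(a) it suffices to find a smooth positive density with $m_1\neq m_2$. Suppose
that there is none. The maps $m_i$ are weakly continuous, so they then agree on all
probabilities on $[0,1]$.

Let $x,y>0$ with $x+y\le1$. Choose $\alpha\in(0,1)$ with $\alpha h_1(x)=(1-\alpha)h_1(y)$. The
law $\alpha\delta_0+(1-\alpha)\delta_{x+y}$ has $m_1=x$. Hence $m_2=x$, that is,
$\alpha h_2(x)=(1-\alpha)h_2(y)$. So $h_2/h_1$ takes the same value at $x$ and $y$. It is
therefore constant on $(0,1)$, and $h_1$ and $h_2$ are proportional on $[-1,1]$.
\end{proof}

\section{Conclusion}

The results of \citet{DF} have two different sources. The form of the price rule, and with
it the CMMV under the martingale law, comes from the optimality of the informed player. This
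part survives when the market maker is split into individuals. The equivalence of the
historical limit with a CMMV depends on the preferences of the uninformed side. With two
alternating types of short-lived dealer, it holds for all our priors exactly when the odd
parts of their marginal losses are proportional.

Our example changes the players and keeps the mechanism. It does not contradict any theorem
of \citet{DF}, and it does not bear on their two conjectures, which concern two-player
games. It also uses the fact that the dealers cannot pass their positions on to one another.

Two questions remain open. Outside the cases of Theorem \ref{thm:limit}, and in particular
for two different exponential utilities, we exclude limits of CMMV type but do not prove
that a continuous limit exists. Within those cases, we do not know whether the limit depends
on the subsequence.

\section{Annexes}

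\subsection{Proof of Lemma \ref{lem:energy}}

We bound $Y=\sum_{j=q}^{n-1}u_{j+1}h(L-P_j)$ from below on every path, and from above in
expectation. For a linear $h$, $Y$ is proportional to the remaining profit of player 1, and
the first bound is a discrete form of the computation of \citet{Back}.

\medskip
\emph{Lower bound.} Let $\Theta_j(y)=\int_y^{s_n}h(L-F_j(x))\,dx$. The function $F_j$ equals
$P_j$ between $s_j$ and $s_{j+1}$, so
$u_{j+1}h(L-P_j)=\Theta_j(s_j)-\Theta_j(s_{j+1})$. Hence
\[
Y=\Theta_q(s_q)+\sum_{j=q}^{n-2}(\Theta_{j+1}-\Theta_j)(s_{j+1})
\ \ge\ \Theta_{n-1}(s_q)-2\sum_{j=q}^{n-2}\|\Theta_{j+1}-\Theta_j\|_\infty .
\]

Consider a cell $[s-1,s+1)$ with $s\equiv j$. The difference $F_{j+1}-F_j$ equals $-c_j(s)$
on its left half and $c_j(s)$ on its right half. The integral of $h(L-F_{j+1})-h(L-F_j)$ is
therefore $O(c_j(s)^2)$ over the whole cell, and $O(c_j(s))$ over any part of it. An interval
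consists of whole cells and at most two partial ones. By Lemma \ref{lem:heat},
\[
\|\Theta_{j+1}-\Theta_j\|_\infty\le C\sum_sc_j(s)^2+C\max_sc_j(s)\le\frac{C}{\sqrt{n-j}} .
\]
By \textbf{(C2)}, $L-g_n$ has the sign of $s_n-s_q$ between $s_q$ and $s_n$. Since $h(0)=0$
and $h'\ge\kappa$, we get $\Theta_{n-1}(s_q)\ge\kappa\Gamma_q$. Thus
\[
Y\ge\kappa\,\Gamma_q-C\sqrt{n-q}.
\]

\emph{Upper bound.} By (\ref{eq:w}) and Lemma \ref{lem:heat}, both $\E\sum_{j\ge q}w_j$ and
$\sum_{j\ge q}c_j$ are at most $C\sqrt{n-q}$. So (\ref{eq:lip}) gives
\[
\E[Y]\le\E\sum_{j=q}^{n-1}b_j[h]_j+C\sqrt{n-q}.
\]
By (\ref{eq:lip}), (\ref{eq:bb}) and (\ref{eq:lin}), for $j\le n-2$,
\[
b_j[h]_j+b_{j+1}[h]_{j+1}\le-\kappa[h]_j^2+C(w_j+w_{j+1}+c_j).
\]
Sum over $q\le j\le n-2$. The boundary terms are bounded, and we obtain
\[
\E[Y]\le-\kappa\sum_{j=q}^{n-1}\E\big[[h]_j^2\big]+C\sqrt{n-q}.
\]
The two bounds together prove the lemma.\qed

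\subsection{Proof of Lemma \ref{lem:emm}}

Let $r=t_0<\dots<t_m<1$ and $\Delta_k=Z_{t_{k+1}}-Z_{t_k}$. Let $d_k$ be the distance $W$
between the conditional laws of $L$ given $\cG_{t_k}$ and given $\cG_{t_{k+1}}$. If $R$ is a
primitive of $h$, then
\[
R(L-Z_{t_k})\ge R(L-Z_{t_{k+1}})+h(L-Z_{t_{k+1}})\Delta_k+\kappa\Delta_k^2 .
\]
The middle term on the right has conditional mean zero. We sum over $k$, and we bound the
$d_k$ as in (\ref{eq:w}). This gives, for every partition,
\begin{equation}\label{eq:sq}
\E\Big[\sum_k(\Delta_k^2+d_k^2)\,\Big|\,\cG_r\Big]\le C .
\end{equation}
The same bound holds from each $t_k$ onward, and $|\Delta_k|\le1$. Expanding the square
then gives $\E[(\sum_k\Delta_k^2)^2]\le C$.

Apply Taylor's formula in $\E[h(L-Z_{t_{k+1}})-h(L-Z_{t_k})\mid\cG_{t_k}]=0$. The conditional
means of $h'(L-Z_{t_k})$ given $\cG_{t_k}$ and given $\cG_{t_{k+1}}$ are at least $\kappa$
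and differ by $O(d_k)$. Hence
\[
\big|\E[\Delta_k\mid\cG_{t_k}]\big|\le C\,\E\big[|\Delta_k|(|\Delta_k|+d_k)\mid\cG_{t_k}\big].
\]
Let $G\in\cG_r$, and let $\xi_k$ be bounded, $\cG_{t_k}$-measurable and null outside $G$. By
(\ref{eq:sq}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:riesz}
\Big|\E\sum_k\xi_k\Delta_k\Big|\le C\,\PP(G)^{1/2}\Big(\E\sum_k\xi_k^2\Delta_k^2\Big)^{1/2}.
\end{equation}

In particular $\E\sum_k|\E[\Delta_k\mid\cG_{t_k}]|\le C$, so $Z$ is a bounded continuous
quasimartingale. It can thus be written $Z=Z_0+N+U$, with $N$ a continuous local martingale
and $U$ a continuous process of integrable variation \citep{Rao}. By (\ref{eq:sq}) and
Fatou's lemma, $N$ is a martingale bounded in $L^2$.

Now refine the partition in (\ref{eq:riesz}). The sums of squares are bounded in $L^2$, so
\[
\Big|\E\int\xi\,dU\Big|\le C\,\PP(G)^{1/2}\Big(\E\int\xi^2\,d\langle N\rangle\Big)^{1/2}
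\]
for every bounded simple predictable $\xi$ carried by $G\times(r,1)$. The Riesz
representation theorem gives a predictable $\vartheta$ with $dU=\vartheta\,d\langle N\rangle$.
Since $G$ and $r$ are arbitrary,
\[
\E\Big[\int_r^1\vartheta^2\,d\langle N\rangle\,\Big|\,\cG_r\Big]\le C\qquad\text{for all }r .
\]
By right-continuity this bound also holds at stopping times. In other words,
$\int\vartheta\,dN$ is a continuous BMO martingale. The stochastic exponential of such a
martingale is a uniformly integrable martingale \citep[Theorem 2.3]{K}. The terminal value
of $\mathcal E(-\int\vartheta\,dN)$ is positive, because
$\int_0^1\vartheta^2\,d\langle N\rangle<\infty$. It defines an equivalent probability, and by
Girsanov's theorem the bounded process $Z$ is a martingale under it.\qed

\end{document}
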